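# Bandwidth paths and the limits of total stability of kernel methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total stability theorems bound the change of a support vector machine caused by a small change of its kernel, the basic example being the width of a Gaussian RBF kernel. We determine how far such bounds can be improved for the standard non-smooth loss functions. To do so, we describe which functions occur as the prediction at a fixed point when the width varies. For the pinball and the $\epsilon$-insensitive loss on $\mathbb R^d$ these are, up to factors independent of $d$, exactly the functions $u$ with bounded initial value, $\|u'\|_{L_2}\le1$ and $\|u'\|_{L_\infty}\le\sqrt d$. In particular, every function in the Sobolev space $W^{1,2}$ is the bandwidth path of a quantile regression problem on $\ell^2$, and the worst effect of changing the width by $h$ has order $\min\{\sqrt d\,h,\sqrt h\}$. The hinge loss behaves differently. On a ball, its dimension-free modulus of continuity is $\mathcal O(h)$ if the regularization parameter is at least $1/2$, and $h^{1/2+\Theta(1/\ln\ln(1/h))}$ otherwise.

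**Key words and phrases.** Support vector machine; total stability; Gaussian kernel; solution path; lower bound.

**AMS Subject Classification Numbers.** 68Q32, 62G35, 46E22, 90C31.

## 1 Introduction

Support vector machines (SVMs) minimize a regularized risk over a reproducing kernel Hilbert space (RKHS), see e.g. Steinwart and Christmann (2008). The kernel usually contains a hyperparameter which is determined only approximately, for instance on a grid. Christmann, Xiang and Zhou (2018) therefore studied *total stability*, that is, the dependence of the SVM $f_{\mathrm P,\lambda,k}$ on the distribution $\mathrm P$, the regularization parameter $\lambda$ and the kernel $k$.

Let $\Delta:=\sup_{x,x'}|k_1(x,x')-k_2(x,x')|$. For a convex Lipschitz loss with Lipschitz derivative and for $\lambda$ above a threshold, their Theorem 2.7 bounds the effect of the kernel by $\mathcal O(\Delta)$. Their first kernel example is the Gaussian RBF kernel, where $\Delta$ has the order of the change in width. Their Theorem 2.10 admits non-smooth losses and all $\lambda$, but measures the perturbation in an RKHS norm. The best general bound in terms of $\Delta$ that we know is due to Köhler and Christmann (2022). For every convex loss with Lipschitz constant $|L|_1$, every $\lambda>0$, and kernels bounded by $1$,
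$$\|f_{\mathrm P,\lambda,k_1}-f_{\mathrm P,\lambda,k_2}\|_\infty\le\frac{|L|_1}{\lambda}\Big(\frac\Delta2+\sqrt\Delta\Big).\tag{1.1}$$
Algorithms which follow the solution along a kernel hyperparameter were given by Wang et al. (2007) and Giesen et al. (2014). We are not aware of a published lower bound matching (1.1) for Gaussian kernels, or of a description of the paths which can occur.

This paper provides both. Let $k_t(x,x')=\exp(-t\|x-x'\|^2)$ on $\mathbb R^d$, with $t\in[1,T]$. Although $k_t$ is analytic in $t$, we show that the prediction $t\mapsto f_{\mathrm P,\lambda,k_t}(0)$ can be *prescribed* on the whole interval by a single distribution $\mathrm P$, subject only to three norm bounds. Up to a constant factor, these bounds therefore imply every distribution-free inequality for this function.

The main results are Theorem 2.5 for regression and Theorem 3.1 for classification. For the pinball loss we obtain, for example,
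$$\sup_{\mathrm P}\|f_{\mathrm P,\lambda,k_{t+h}}-f_{\mathrm P,\lambda,k_t}\|_\infty\asymp\lambda^{-1}\min\{\sqrt d\,h,\sqrt h\},$$
uniformly in $d$, $\lambda$ and $h$. For the hinge loss with $\lambda<1/2$ on a ball, the dimension-free rate $\sqrt h$ can be improved, but only by a subpolynomial factor, whose form we determine.

Section 2 treats regression and Section 3 treats classification. Section 4 contains examples concerning rough paths, finite data sets and grid search. A discussion follows in Section 5, and the proofs are collected in the appendix.

## 2 Results for regression

**Assumption 2.1.** $\mathcal X$ is a complete separable metric space and $\mathcal Y\subset\mathbb R$ is closed. The measurable loss $L:\mathcal Y\times\mathbb R\to[0,\infty)$ is convex and Lipschitz continuous in its last argument, with constant $|L|_1$. We fix $\lambda>0$ and put $B:=|L|_1/(2\lambda)$.

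For a Borel probability measure $\mathrm P$ on $\mathcal X\times\mathcal Y$ and a bounded continuous kernel $k$ with RKHS $H$, the SVM is
$$f_{\mathrm P,\lambda,k}:=\arg\min_{f\in H}\ \mathbb E_{\mathrm P}\big[L(Y,f(X))-L(Y,0)\big]+\lambda\|f\|_H^2 .$$
Throughout, $T>1$ is fixed and $I:=[1,T]$. Given kernels $(k_t)_{t\in I}$ with RKHSs $H_t$, we write $f_t:=f_{\mathrm P,\lambda,k_t}$.

**Assumption 2.2.** $\mathcal X=\mathbb R^d$ with $d\in\mathbb N$, or $\mathcal X=\ell^2$ and $d=\infty$. The kernels are $k_t(x,x')=\exp(-t\|x-x'\|^2)$.

Thus $t=\gamma^{-2}$, where $\gamma$ is the width. Any compact range of widths takes this form after rescaling the inputs. The kernels are translation invariant, so it suffices to study predictions at the origin.

**Definition 2.3.** The set of *bandwidth paths* is
$$\mathcal S_d:=\{\,t\mapsto f_{\mathrm P,\lambda,k_t}(0)\ :\ \mathrm P\text{ a probability measure on }\mathcal X\times\mathcal Y\,\}.$$
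By $\mathcal U_d$ we denote the set of absolutely continuous functions $u:I\to\mathbb R$ with
$$|u(1)|\le1,\qquad \|u'\|_{L_2(I)}\le1,\qquad\|u'\|_{L_\infty(I)}\le\sqrt d .$$
The last condition is void for $d=\infty$.

We begin with the upper bounds which our construction will match.

**Theorem 2.4.** *Let Assumption 2.1 hold.*

*(i) Let $(k_t)_{t\in I}$ be continuous kernels, twice continuously differentiable in $t$, with $|k_t|,|\partial_tk_t|,|\partial_t^2k_t|\le1$. Then, for all $t_0<\dots<t_n$ in $I$,*
$$\sum_{i=1}^n\frac{\|f_{t_i}-f_{t_{i-1}}\|_\infty^2}{t_i-t_{i-1}}\le3TB^2 .$$
*This applies in particular under Assumption 2.2.*

*(ii) Under Assumption 2.2 with $d<\infty$, we have $\|f_t-f_s\|_\infty\le B\sqrt{d/2}\,|\ln(t/s)|$ for all $s,t\in I$.*

Part (ii) comes from evaluating the RKHS bound of Christmann et al. (2018, Theorem 2.10) for Gaussian kernels. Part (i) is a summation by parts which reflects the semiconvexity of the optimal value in $t$. Convexity properties of optimal values are used in a related way by Giesen et al. (2012) and by Ross and Witt Nyström (2018).

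Now let $\mathcal Y=\mathbb R$. We consider two losses, each with an associated scale $B_0$:

- the pinball loss $L(y,v)=\tau(y-v)_++(1-\tau)(v-y)_+$, where $0<\tau<1$, with $B_0:=\min\{\tau,1-\tau\}/(2\lambda)$;
- the $\epsilon$-insensitive loss $L(y,v)=(|y-v|-\epsilon)_+$, where $\epsilon>0$, with $B_0:=\min\{1/(2\lambda),\epsilon/2\}$.

**Theorem 2.5.** *Let Assumption 2.2 hold and let $L$ be one of these losses. There is a constant $c>0$, depending only on $T$, such that for all $1\le d\le\infty$ and all $\lambda>0$,*
$$c\,B_0\,\mathcal U_d\ \subset\ \mathcal S_d\ \subset\ \sqrt{3T}\,B\,\mathcal U_d .$$
*The paths on the left are realized by distributions with bounded outputs and with inputs in the ball of radius $\sqrt2$.*

The symbol $\asymp$ denotes equality up to factors which depend only on $T$ and $\tau$.

**Corollary 2.6.** *Let Assumption 2.2 hold and let $L$ be the pinball loss.*

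*(i) For $d<\infty$, a function on $I$ is a bandwidth path for some $\mathrm P$ and $\lambda$ if and only if it is Lipschitz continuous. For $d=\infty$, this is the case if and only if it belongs to $W^{1,2}(I)$.*

*(ii) For all $1\le t<t+h\le T$,*
$$\sup_{\mathrm P}\|f_{t+h}-f_t\|_\infty\asymp\lambda^{-1}\min\{\sqrt d\,h,\sqrt h\}.$$

*(iii) For $d<\infty$ and $2\le p\le\infty$, we have $\sup_{u\in\mathcal S_d}\|u'\|_{L_p(I)}\asymp\lambda^{-1}d^{1/2-1/p}$.*

**Remark 2.7.**

1. Since $|k_{t+h}-k_t|\le h$, part (ii) shows that (1.1) is sharp in both $\lambda$ and $\Delta$ for Gaussian kernels as soon as $d\ge1/h$. It also shows that smoothness of the loss cannot be dropped from Theorem 2.7 of Christmann et al. (2018), however large $\lambda$ is.
2. The construction uses the following effect. Put equal masses at $N$ points which lie at distance $r$ from a centre, in orthogonal directions. Away from these directions, they act like a mass $e^{-tr^2}$ at the centre. This is known in the study of kernel matrices under high-dimensional noise, see El Karoui (2010) and Landa et al. (2021). We let such clouds cross the kink of the loss one after another, and we choose $N$ according to the maximal function of $u'$.

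## 3 Results for classification

The proof of Theorem 2.5 chooses the outputs freely, which is impossible in classification. This restriction changes the answer.

Let $\mathcal Y=\{-1,1\}$, let $L(y,v)=(1-yv)_+$ be the hinge loss, and let $\mathcal B_R$ be the closed ball of radius $R$ about the origin. Under Assumption 2.2 with $d=\infty$, define
$$\Omega(h):=\sup_{\mathrm P}\ \sup_{1\le t\le T-h}\ \sup_{x\in\mathcal B_R}|f_{t+h}(x)-f_t(x)|,$$
where $\mathrm P$ ranges over the probability measures on $\mathcal B_R\times\mathcal Y$.

**Theorem 3.1.** *Let $R>0$.*

*(i) If $\lambda\ge1/2$, then $\Omega(h)\le h/(2\lambda)$.*

*(ii) If $0<\lambda<1/2$, there are constants $c,C,h_0>0$, depending only on $\lambda$, $R$ and $T$, such that*
$$h^{\frac12+\frac{C}{\ln\ln(1/h)}}\ \le\ \Omega(h)\ \le\ h^{\frac12+\frac{c}{\ln\ln(1/h)}},\qquad0<h\le h_0 .$$

*(iii) If $0<\lambda<1/2$, the smallest Lipschitz constant of $t\mapsto f_t$ in the supremum norm which is valid for all distributions on the ball of radius $R$ in $\mathbb R^d$ is $d^{1/2+o(1)}$ as $d\to\infty$.*

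**Remark 3.2.** A dimension-free linear bound for the hinge loss thus holds exactly for $\lambda\ge1/2$. Below this threshold, $1/2$ is the optimal Hölder exponent, and yet $\Omega(h)=o(\sqrt h)$.

The reason is that only points with $|f_t(x)|\approx1$ can change their dual coefficients. At these points $t\|x\|^2$ is close to the logarithm of the modulus of an entire function. The rate in (ii) reflects how well the Gaussian RKHS approximates such logarithms. For the slow approximation of non-smooth functions by this RKHS, see Smale and Zhou (2003).

## 4 Examples

In this section Assumption 2.2 holds and $L$ is the pinball loss.

We first give a path which is rough on every interval. Let $d=\infty$, let $(q_j)$ enumerate the rationals in $I$, and put $\phi(r)=r^{-1/2}/\ln(1/r)$ for $0<r<1/2$ and $\phi(r)=0$ otherwise. Then $u'=\sum_j2^{-j}\phi(\cdot-q_j)$ is square integrable. Moreover, $u(q_j+h)-u(q_j)$ is at least a positive multiple of $\sqrt h/\ln(1/h)$ for $q_j<T$ and small $h$. By Theorem 2.5, for each $\lambda$ there is one distribution with bounded support whose bandwidth path is not Hölder continuous of any order above $1/2$ on any subinterval.

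The lower bounds persist for empirical measures.

**Corollary 4.1.** *The smallest Lipschitz constant of $t\mapsto f_t$ in the supremum norm which is valid for all data sets of $n$ points in $\mathbb R^d\times\mathbb R$ is $\asymp\lambda^{-1}\sqrt{\min\{n,d\}}$.*

Finally, we quantify what a grid search can miss. The constants depend only on $T$ and $\tau$.

**Corollary 4.2.** *Let $\rho_{n,d}:=\lambda^{-1}\min\{\sqrt d/n,\,1/\sqrt n\}$.*

*(i) For every set of $n$ points in $I$ there is a distribution such that $f_t(0)=0$ at all these points, while $\max_{t\in I}f_t(0)\ge c\rho_{n,d}$.*

*(ii) For the equispaced grid of $n$ points and every $\mathrm P$, each $f_t$ is within $C\rho_{n,d}$ of a grid solution in the supremum norm.*

*(iii) If the $n$ points may depend on $\mathrm P$, the bound in (ii) improves to $C/(\lambda n)$.*

## 5 Discussion

For the two standard non-smooth regression losses, the Gaussian bandwidth paths form a ball in a Sobolev-type norm, up to constants. The derivative of a path is bounded in $L_2$ independently of the dimension, it is bounded pointwise by a multiple of $\sqrt d$, and there is no further regularity. For the hinge loss on a ball, the exponents of $h$ and $d$ are the same, but a subpolynomial gain rules out the same description.

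Several questions remain open. We did not optimize the dependence on $T$, and the dependence on $\lambda$ is shown to be sharp only for the pinball loss. For the hinge loss we found the modulus of continuity of the real-valued decision function, but not the set of paths or the stability of the predicted labels. It would also be natural to describe the paths for smooth losses, for pairwise learning, and for several hyperparameters at once.

## 6 Appendix

### 6.1 Appendix A: Some tools

For a finite signed measure $\mu$ on $\mathcal X$ we write $\|\mu\|:=|\mu|(\mathcal X)$ and
$$K_t\mu:=\int k_t(\cdot,x)\,d\mu(x),\qquad\dot K_t\mu:=\int\partial_tk_t(\cdot,x)\,d\mu(x).$$
Then $\langle f,K_t\mu\rangle_{H_t}=\int f\,d\mu$ for $f\in H_t$.

**Lemma 6.1** (Christmann et al., 2009, Theorem 7). *Let Assumption 2.1 hold and let $k$ be a bounded continuous kernel. For $f=f_{\mathrm P,\lambda,k}$ there is a measurable function $\chi$ with $|\chi|\le|L|_1$ such that*
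$$\chi(x,y)\in\partial L(y,f(x)),\qquad f=-\frac1{2\lambda}\mathbb E_{\mathrm P}[\chi\,k(\cdot,X)].\tag{6.1}$$
*For every probability measure $\mathrm Q$,*
$$\|f-f_{\mathrm Q,\lambda,k}\|_H\le\lambda^{-1}\big\|\mathbb E_{\mathrm P}[\chi\,k(\cdot,X)]-\mathbb E_{\mathrm Q}[\chi\,k(\cdot,X)]\big\|_H .$$

Conversely, (6.1) implies that $f$ is the minimizer, by the subgradient inequality. Hence, if the inputs lie in a closed subset of $\mathcal X$, the SVM computed on that subset is the restriction of $f$.

Let $\chi_t$ belong to $k_t$, and let $\mu_t$ be the $\mathcal X$-marginal of $-(2\lambda)^{-1}\chi_t\mathrm P$. Since subdifferentials are monotone,
$$f_t=K_t\mu_t,\qquad\|\mu_t\|\le B,\qquad\int(f_t-f_s)\,d(\mu_t-\mu_s)\le0 .\tag{6.2}$$

The next lemma collects standard facts, cf. Steinwart and Christmann (2008, Section 4.4).

**Lemma 6.2.** *Let Assumption 2.2 hold.*

*(i) For $x,v\in\mathcal X$ and integers $l\ge0$, the function $\langle\cdot-x,v\rangle^l\,k_t(\cdot,x)$ has $H_t$-norm at most $\sqrt{l!}\,\|v\|^l(2t)^{-l/2}$.*

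*(ii) Let $V$ be a closed subspace with orthogonal projection $x\mapsto x_V$. Restriction is a contraction $H_t\to H_t(V)$, and $(\iota\phi)(x):=\phi(x_V)e^{-t\|x-x_V\|^2}$ defines an isometry $\iota:H_t(V)\to H_t$.*

*(iii) Let $t\le2$. Every $\phi\in H_t(\mathbb R)$ extends to an entire function with $|\phi(z)|\le\|\phi\|_{H_t}e^{4|z|^2}$. In any dimension, the second derivatives of $\phi\in H_t$ along unit vectors are bounded by an absolute constant times $\|\phi\|_{H_t}$.*

*(iv) If $d<\infty$ and $s\le t$, the inclusion $H_s\subset H_t$ has norm at most $(t/s)^{d/4}$, and*
$$\|k_t(\cdot,x)-k_s(\cdot,x)\|_{H_t}^2=\big(1-(1-s/t)^2\big)^{-d/2}-1 .$$

*Proof.* The map $x\mapsto e^{-t\|x\|^2}\big(\sqrt{(2t)^l/l!}\;x^{\otimes l}\big)_{l\ge0}$ is a feature map of $k_t$. With translation invariance, this gives (i) and the first claim of (iii). The second claim follows by restricting to a line and applying Cauchy's estimate.

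In (ii), the contraction property holds in every RKHS, and $\iota$ maps kernel sections to kernel sections.

For (iv), the spectral density of $k_t$ is the density $p_t$ of $N(0,2t\,\mathrm{Id})$, and $p_s/p_t\le(t/s)^{d/2}$. The squared norm in question equals $\int p_s^2/p_t-1$, which is a Gaussian integral with the stated value. ∎

### 6.2 Appendix B: Proofs for results in Section 2

**Proof of Theorem 2.4.** (i) Put $h_i=t_i-t_{i-1}$ and $A_i=(k_{t_i}-k_{t_{i-1}})/h_i$, and write $A[\mu]=\iint A\,d\mu\,d\mu$. Fix $i$, and let $s=t_{i-1}$, $t=t_i$ and $\nu=\mu_t-\mu_s$. Then $f_t-f_s=g_i+r_i$, where
$$g_i=\tfrac12(K_s+K_t)\nu,\qquad r_i=\tfrac12(K_t-K_s)(\mu_s+\mu_t).$$
We have $\|r_i\|_\infty\le Bh_i$. The Cauchy–Schwarz inequality for the kernel $(k_s+k_t)/2$ and (6.2) give
$$\|g_i\|_\infty^2\le\int g_i\,d\nu\le-\int r_i\,d\nu=\frac{h_i}2\big(A_i[\mu_{t_{i-1}}]-A_i[\mu_{t_i}]\big).$$
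Now $|A_i|\le1$ and $|A_{i+1}-A_i|\le(h_i+h_{i+1})/2$. Summation by parts yields
$$2\sum_i\frac{\|g_i\|_\infty^2}{h_i}\le A_1[\mu_{t_0}]-A_n[\mu_{t_n}]+\sum_{i=1}^{n-1}(A_{i+1}-A_i)[\mu_{t_i}]\le(T+1)B^2 .$$
Adding $2\sum_i\|r_i\|_\infty^2/h_i\le2(T-1)B^2$ proves the inequality. Gaussian kernels satisfy the hypothesis, because $r^je^{-tr}\le1$ for $r\ge0$, $t\ge1$ and $j\le2$.

(ii) For $s<t$ we have $f_t-f_s=K_t(\mu_t-\mu_s)+(K_t-K_s)\mu_s$ in $H_t$. By (6.2), the first summand has a non-positive inner product with $f_t-f_s$. Hence
$$\|f_t-f_s\|_\infty\le\|f_t-f_s\|_{H_t}\le\|(K_t-K_s)\mu_s\|_{H_t}\le B\Big(\big(1-(1-s/t)^2\big)^{-d/2}-1\Big)^{1/2}.$$
Sum this bound over a geometric partition of $[s,t]$ and let the mesh tend to zero. ∎

The next lemma turns a curve of measures into the solution path of a single learning problem. A point whose coefficient changes at time $s$ receives the output which places it at the kink of the loss at that time.

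**Lemma 6.3.** *Let $L$ be one of the losses of Theorem 2.5. Let $\mu_1$ and $\omega_s$, $s\in I$, be finitely supported signed measures, where the atoms and weights of $\omega_s$ are measurable in $s$. Put $\mu_t:=\mu_1+\int_1^t\omega_s\,ds$ and $F_t:=K_t\mu_t$. Assume that $\|\mu_1\|+\int_I\|\omega_s\|\,ds\le B_0$ and*
$$\omega_s(\{x\})\,(t-s)\,\big(F_t(x)-F_s(x)\big)\le0\qquad\text{for all }s,t\in I,\ x\in\mathcal X.\tag{6.3}$$
*Then there is a probability measure $\mathrm P$ with bounded outputs such that $f_{\mathrm P,\lambda,k_t}=F_t$ for all $t\in I$. Its inputs are atoms of $\mu_1$ or of the $\omega_s$, or the first unit vector $e_1$.*

*Proof.* We have $\|F_t\|_\infty\le B_0$. Let $a:=2B_0$, and let $\sigma(x)$ and $\sigma_s(x)$ be the signs of $\mu_1(\{x\})$ and $\omega_s(\{x\})$. Define
$$\mathcal R(f):=\int(a-\sigma f)_+\,d|\mu_1|+\int_I\int\big(\sigma_s(F_s-f)\big)_+\,d|\omega_s|\,ds .$$
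Consider $v\mapsto(\sigma_s(x)(F_s(x)-v))_+$ at the point $v=F_t(x)$. By (6.3), it has the subgradient $-\sigma_s(x)$ if $s\le t$, and the subgradient $0$ if $s>t$. Hence, for $f\in H_t$,
$$\mathcal R(f)-\mathcal R(F_t)\ge-\int(f-F_t)\,d\mu_t=-\langle f-F_t,F_t\rangle_{H_t}.$$
So $F_t$ minimizes $\mathcal R(f)+\frac12\|f\|_{H_t}^2$.

The functional $\mathcal R$ is a mixture, of total mass at most $B_0$, of ramps $(\pm(y-v))_+$ with $v=f(x)$ and $|y|\le a$. Let $|v|\le a$. For the pinball loss we have, up to terms not depending on $v$,
$$(y-v)_+=L(y,v)+\tfrac{1-\tau}{\tau}L(a,v),\qquad(v-y)_+=L(y,v)+\tfrac{\tau}{1-\tau}L(-a,v).$$
The weights add up to $1/\tau$ and $1/(1-\tau)$, respectively. For the $\epsilon$-insensitive loss, $a\le\epsilon$ gives $(\pm(y-v))_+=L(y\pm\epsilon,v)$. In both cases we obtain a positive measure $\mathrm Q$ of mass at most $1/(2\lambda)$ such that $\int L(y,f(x))\,d\mathrm Q-\mathcal R(f)$ is constant on $\{\|f\|_\infty\le a\}$.

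Let $\mathrm P_0=(1-\tau)\delta_{(e_1,a)}+\tau\delta_{(e_1,-a)}$ for the first loss and $\mathrm P_0=\delta_{(e_1,0)}$ for the second. The risk under $\mathrm P_0$ is constant on the same set. Put $\mathrm P:=2\lambda\mathrm Q+(1-2\lambda\|\mathrm Q\|)\mathrm P_0$. In an $H_t$-neighbourhood of $F_t$, the SVM objective for $\mathrm P$ equals $2\lambda(\mathcal R(f)+\frac12\|f\|_{H_t}^2)$ plus a constant. By convexity, $F_t$ is its global minimizer. ∎

**Proof of Theorem 2.5.** The second inclusion follows from $|f_1(0)|\le B$ and Theorem 2.4. Here we use the criterion of F. Riesz: if the sums $\sum_i|u(t_i)-u(t_{i-1})|^2/(t_i-t_{i-1})$ are bounded, then $u$ is absolutely continuous and $\|u'\|_{L_2}^2$ obeys the same bound.

For the first inclusion, fix $u\in\mathcal U_d$. All constants below depend only on $T$. Put $w(t):=\theta e^tu(t)$, where the constant $\theta\in(0,1]$ is so small that $|w'|\le(1+|u'|)/30$ almost everywhere. Assume first that $d\ge2$. On the null set where the following definitions or inequalities fail, we set $\omega_s=0$.

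*Step 1: The sizes of the clouds.* Let
$$m(s):=\sup_{t\in I\setminus\{s\}}\frac1{t-s}\int_s^t|u'|,\qquad N(s):=\max\{1,\lfloor m(s)^2/2\rfloor\}.$$
Almost everywhere $|u'|\le m\le\sqrt d$, and $\|m\|_{L_2}\le C$ by the Hardy–Littlewood maximal theorem. Therefore
$$N\le d-1,\qquad(1+m)^2\le9N,\qquad\int_IN\le C,\qquad|w'|\le N/10 .\tag{6.4}$$

*Step 2: The measures.* Let $\beta$ solve $\beta'=N+10\beta$ with $\beta(1)=0$. Then $0\le\beta\le C$, $N\le\beta'\le CN$ and $\beta+|w'|\le\beta'/10$. Define $z_s$ by
$$e^{2sz_s}=\frac{\beta'(s)-w'(s)}{\beta'(s)+\beta(s)}=1-\frac{\beta(s)+w'(s)}{\beta'(s)+\beta(s)}.\tag{6.5}$$
The right-hand side lies in $[0.9,1.1]$, so
$$|z_s|\le1/10,\qquad N(s)|z_s|\le C(1+|u'(s)|).\tag{6.6}$$
Let $r_s:=\sqrt{2-(1+z_s)^2}$ and $x_{s,n}:=(1+z_s)e_1+r_se_{n+1}$ for $1\le n\le N(s)$. All these points have norm $\sqrt2$. Put
$$\omega_s:=\frac{e^s(\beta'(s)+\beta(s))}{N(s)}\sum_{n=1}^{N(s)}\delta_{x_{s,n}}-\big(\beta'(s)-w'(s)\big)\delta_{e_1},$$
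$$\xi_t:=w(1)\delta_{e_1}+\int_1^t\omega_s\,ds,\qquad G_t:=K_t\xi_t .$$
By (6.4), $\int_I\|\omega_s\|\,ds\le C$. The measure $\xi_t$ has mass $w(t)-\beta(t)$ at $e_1$ and mass $e^t\beta(t)$ on the sphere of radius $\sqrt2$. Hence
$$G_t(0)=e^{-t}(w(t)-\beta(t))+e^{-2t}e^t\beta(t)=\theta u(t).\tag{6.7}$$

*Step 3: At the atoms, $G_t$ moves slowly.* Let $x=(1+z)e_1+re_{j+1}$ with $j\ge1$, $|z|\le1/10$ and $0\le r\le2$. This covers $e_1$ and all the points $x_{s,n}$. Since $z_q^2+r_q^2=1-2z_q$ for $q\in I$,
$$\|x-x_{q,n}\|^2=\|x-e_1\|^2+1-2z_q-2zz_q-2rr_q\mathbf 1_{\{n=j\}} .$$
Together with (6.5), this gives
$$K_q\omega_q(x)=\big(\beta'(q)-w'(q)\big)k_q(x,e_1)\Big[e^{2qzz_q}\Big(1+\mathbf 1_{\{j\le N(q)\}}\frac{e^{2qrr_q}-1}{N(q)}\Big)-1\Big].$$
By (6.6),
$$|K_q\omega_q(x)|\le C\big(1+|z|N(q)|z_q|\big)\le C\big(1+|z||u'(q)|\big).$$
Fubini's theorem gives $G_t-G_s=\int_s^t(\dot K_q\xi_q+K_q\omega_q)\,dq$, and $|\dot K_q\xi_q|\le\|\xi_q\|\le C$. Thus
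$$|G_t(x)-G_s(x)|\le C|t-s|\big(1+|z|m(s)\big).$$
If $x$ is an atom of $\omega_s$, then $z\in\{0,z_s\}$. By (6.4) and (6.6), $|z_s|m(s)\le C(1+m(s))^2/N(s)\le C$. Consequently
$$|G_t(x)-G_s(x)|\le C_1|t-s|\qquad\text{for all }t\in I\text{ and all atoms }x\text{ of }\omega_s.\tag{6.8}$$

*Step 4: A drift which vanishes at the origin.* Let $b_t:=k_t(\cdot,e_1)-k_t(\cdot,-e_1)$. Then $b_t(0)=0$ and $\partial_tb_t(e_1)=4e^{-4t}$. Moreover, $\|x_{s,n}-e_1\|^2=1-2z_s$ and $\|x_{s,n}+e_1\|^2=5+2z_s$, so
$$\partial_tb_t(x_{s,n})=-e^{-t(1-2z_s)}\big[1-2z_s-(5+2z_s)e^{-4t(1+z_s)}\big].$$
The bracket is at least $0.8-5.2e^{-3.6}>1/2$. Hence there is a constant $c_1>0$ such that, for all $t\in I$, we have $\partial_tb_t\ge c_1$ at the negative atom of $\omega_s$ and $\partial_tb_t\le-c_1$ at its positive atoms.

Take $M:=C_1/c_1$ and $\mu_1:=w(1)\delta_{e_1}+M(\delta_{e_1}-\delta_{-e_1})$. Then $F_t=G_t+Mb_t$ satisfies (6.3) by (6.8), and $F_t(0)=\theta u(t)$ by (6.7). Furthermore $\|\mu_1\|+\int_I\|\omega_s\|\,ds\le C_2$. Multiply all the measures by $B_0/C_2$, which preserves (6.3). Lemma 6.3 now gives $(\theta/C_2)B_0u\in\mathcal S_d$.

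Finally, let $d=1$. Take $\omega_s:=(w'(s))_+\delta_{-1}-(-w'(s))_+\delta_1$ and define $\xi_t$ and $G_t$ as before. Then $G_t(0)=\theta u(t)$, and (6.8) holds because $|w'|\le C$. Since $\partial_tb_t(\pm1)=\pm4e^{-4t}$, Step 4 applies again. ∎

**Proof of Corollary 2.6.** Part (i) follows from Theorem 2.5, because $B_0\to\infty$ as $\lambda\to0$.

The upper bound in (ii) is Theorem 2.4. For the lower bound, apply Theorem 2.5 with $u(1)=0$ and $u'=\min\{\sqrt d,h^{-1/2}\}\mathbf 1_{[t,t+h]}$.

The same function with $t=1$ and $h=\min\{1,T-1\}/d$ gives the lower bound in (iii). The upper bound follows from $\|u'\|_{L_p}\le\|u'\|_{L_2}^{2/p}\|u'\|_{L_\infty}^{1-2/p}$. ∎

### 6.3 Appendix C: Proofs for results in Section 3

We need a lower bound for approximation by entire functions.

**Lemma 6.4.** *Let $a,A>0$, let $U$ be the uniform distribution on $J=[0,a]$, and put $g(z):=A\int e^{-(z-z')^2}dU(z')$. There is a constant $C_3>0$ such that, for all sufficiently large $\Lambda$ and all entire functions $v$ with $|v(z)|\le\Lambda e^{4|z|^2}$,*
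$$\|g\ln g-v\|_{L_1(U)}\ge\Lambda^{-C_3/\ln\ln\Lambda}.$$

*Proof.* Constants depend only on $a$ and $A$. The function $g$ is entire of order at most two, and it has a complex zero. Otherwise Hadamard's theorem would make it the exponential of a quadratic polynomial, hence a Gaussian. This is impossible, since its Fourier transform vanishes at $2\pi/a$. Fix a circle $\Sigma$ which encloses a zero of $g$ and passes through none.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. If $D\supset J$ is a bounded convex domain and $D'\subset D$ is compact, there is $\vartheta\in(0,1]$ such that
$$\sup_{D'}|\psi|\le\big(\sup_J|\psi|\big)^\vartheta\big(\sup_D|\psi|\big)^{1-\vartheta}$$
for all bounded holomorphic $\psi$ on $D$.

Let $m\ge1$, let $Q$ be a polynomial of degree at most $m$, and put $E=g\ln g-Q$ and $\varepsilon=\|E\|_{L_1(U)}$. We claim that $\varepsilon\ge e^{-Cm}$. We may assume $\varepsilon\le1$. Then $\|Q\|_{L_1(U)}\le C$, and expansion in Legendre polynomials gives $|Q|+|Q'|\le C^m$ on any fixed disc.

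The function $E$ is holomorphic and bounded by $C^m$ on a fixed convex neighbourhood of $J$. Its primitive $\int_0^zE$ is bounded by $a\varepsilon$ on $J$. The two-constants theorem and Cauchy's estimates give $|E|+|E'|\le C^m\varepsilon^\vartheta$ on $J$.

Now $\Psi:=gE'-g'E=gg'-gQ'+g'Q$ is entire, and it is bounded by $C^m$ on any fixed disc. A second application of the theorem gives $|\Psi|\le C^m\varepsilon^{\vartheta'}$ on $\Sigma$, with a constant $\vartheta'>0$. On the other hand, $\Psi/g^2=g'/g-(Q/g)'$, so $|\oint_\Sigma\Psi/g^2|\ge2\pi$ by the argument principle. This proves the claim.

Finally, let $Q$ be the Taylor polynomial of $v$ of degree $m=\lceil8\ln\Lambda/\ln\ln\Lambda\rceil$. Cauchy's estimates on the circle $|z|=\sqrt m$ give, for large $\Lambda$,
$$\sup_J|v-Q|\le\Lambda e^{4m}(a/\sqrt m)^m=\Lambda^{-3+o(1)}\le\tfrac12e^{-Cm}.$$
Hence $\|g\ln g-v\|_{L_1(U)}\ge\frac12e^{-Cm}$. ∎

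In the rest of this subsection, constants depend only on $\lambda$, $R$ and $T$.

**Proof of Theorem 3.1 (i).** The function $(2\lambda)^{-1}\mathbb E_{\mathrm P}[Yk_t(\cdot,X)]$ is bounded by $1$. It therefore satisfies (6.1) with $\chi(x,y)=-y$, and equals $f_t$. Now use $|k_{t+h}-k_t|\le h$. ∎

**Proof of the upper bound in Theorem 3.1 (ii).** Let $h$ be small, $t=s+h$ and $\nu=\mu_t-\mu_s$, with the measures from (6.2). Put $Z:=\|K_t\nu\|_{H_t}$. From $f_t-f_s=K_t\nu+(K_t-K_s)\mu_s$ and (6.2) we get
$$\|f_t-f_s\|_\infty\le Z+Bh,\qquad Z^2\le h\Big|\int\dot K_t\mu_s\,d\nu\Big|+Ch^2.\tag{6.9}$$

*Step 1: The support of $\nu$.* If $||f_s(x)|-1|>\|f_t-f_s\|_\infty$, then $\chi_s(x,y)=\chi_t(x,y)$ for both labels $y$. Theorem 2.4 (i) gives $\|f_t-f_s\|_\infty\le C\sqrt h$, and $\tilde f:=K_t\mu_s$ differs from $f_s$ by at most $Bh$. Hence $\nu$ is concentrated on a set $S\subset\mathcal B_R$ on which $|\tilde f|=1+\mathcal O(\sqrt h)$.

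*Step 2: Reduction to a logarithm.* The identity $\|x-x'\|^2=\|x\|^2-2\langle x-x',x'\rangle-\|x'\|^2$ gives
$$\dot K_t\mu_s(x)=-\|x\|^2\tilde f(x)+q(x),$$
where $\|q\|_{H_t}\le C$ by Lemma 6.2 (i). Put $d\pi(v):=e^{-t\|v\|^2}d\mu_s(v)$ and
$$G(x):=e^{t\|x\|^2}\tilde f(x)=\int e^{2t\langle x,v\rangle}d\pi(v).$$
On $S$ we have $1/4\le G^2\le b:=4e^{2TR^2}$ and
$$\|x\|^2\tilde f(x)=\frac1{2t}e^{-t\|x\|^2}G(x)\ln\big(G(x)^2\big)+\mathcal O(\sqrt h).$$

*Step 3: Approximation in $H_t$.* For $m\ge2$ let
$$Q_m(y):=y\Big(\ln b-\sum_{j=1}^m\frac{(1-y^2/b)^j}j\Big).$$
Then $|y\ln (y^2)-Q_m(y)|\le Ce^{-cm}$ for $1/4\le y^2\le b$. The degree of $Q_m$ is at most $3m$, and the absolute values of its coefficients add up to at most $C2^m$. Powers of $G$ correspond to convolution powers of $\pi$. Hence
$$Q_m(G(x))=\int e^{2t\langle x,v\rangle}d\pi_m(v)$$
for a signed measure $\pi_m$ on $\mathcal B_{3mR}$ with $\|\pi_m\|\le C^m$.

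Replace the exponential by its Taylor polynomial of degree $n$, and call the resulting function $G_m$. We have $\sum_{l>n}|y|^l/l!\le e^{e|y|-n}$, and $|2t\langle x,v\rangle|\le6TR^2m$ for $x\in\mathcal B_R$. So we can take $n\le Cm$ with $|G_m-Q_m(G)|\le e^{-m}$ on $\mathcal B_R$. By Lemma 6.2 (i),
$$\big\|e^{-t\|\cdot\|^2}G_m\big\|_{H_t}\le C^m\sum_{l\le n}\big(3mR\sqrt{2T}\big)^l\le e^{Cm\ln m}.$$
Thus $q_m:=q-\frac1{2t}e^{-t\|\cdot\|^2}G_m$ satisfies, for some constant $C_4\ge1$,
$$\|q_m\|_{H_t}\le e^{C_4m\ln m},\qquad\sup_S|\dot K_t\mu_s-q_m|\le C(e^{-cm}+\sqrt h).$$

*Step 4: Choice of $m$.* Let $m=\lfloor\ln(1/h)/(4C_4\ln\ln(1/h))\rfloor$, so that $\|q_m\|_{H_t}\le h^{-1/4}$. Since $|\int q_m\,d\nu|\le\|q_m\|_{H_t}Z$, (6.9) gives
$$Z^2\le h^{3/4}Z+Ch(e^{-cm}+\sqrt h).$$
Therefore $\|f_t-f_s\|_\infty\le C(h^{3/4}+\sqrt h\,e^{-cm/2})$, which implies the assertion. ∎

**Proof of the lower bound in Theorem 3.1 (ii).** Choose $A>1$ and $a>0$ with $2\lambda A^2<1$ and $a^2<\ln A\le R^2/4$. Let $J$, $U$, $g$ and $C_3$ be as in Lemma 6.4. Then $1<Ae^{-a^2}\le g\le A$ on $J$. Put
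$$\eta:=h^{2C_3/\ln\ln(1/h)},\qquad\delta:=\sqrt h/\eta,\qquad N:=\lceil h^{-1}\eta^{-6}\rceil.$$
As $h\to0$ we have $\eta\to0$. We take $h$ so small that $h\le\eta^4$, that is, $\delta\le\eta$.

*Step 1: The distribution.* Let $V$ be the plane spanned by $e_1,e_2$, with points $\zeta=(\zeta_1,\zeta_2)$. For $z\in J$ and $\zeta\in V$ define
$$\Gamma(z):=(z,\delta\ln g(z)),\qquad p(\zeta):=A\int k_1(\zeta,\Gamma(z'))\,dU(z'),\qquad\rho(z):=\ln p(\Gamma(z)).$$
Then $\rho=\ln g+\mathcal O(\delta^2)$, and $0<\rho\le\ln A$ for small $h$. Let $\sigma_z$ be the uniform distribution on the points
$$x_{z,n}:=\Gamma(z)+\sqrt{\rho(z)}\,e_{n+2},\qquad1\le n\le N,$$
which lie in $\mathcal B_R$. Put $\mu:=A\int e^{\rho(z)}\sigma_z\,dU(z)$, so that $A\le\|\mu\|\le A^2$. Let $\mathrm P$ have the input distribution $\mu/\|\mu\|$ and the label $+1$.

Set $\alpha:=2\lambda\|\mu\|\in[2\lambda,2\lambda A^2]\subset(0,1)$. The function $\psi(r):=r_+-\alpha r$ satisfies $c|r|\le\psi(r)\le|r|$. Completing the square shows that the SVM objective equals, up to a constant,
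$$\lambda\|f-K_t\mu\|_{H_t}^2+\int\psi(1-f)\,d\mathrm P .$$
Hence, for all $t\in I$ and $f^*\in H_t$,
$$\lambda\|f_t-K_t\mu\|_{H_t}^2+c\int|1-f_t|\,d\mathrm P\le\lambda\|f^*-K_t\mu\|_{H_t}^2+\int|1-f^*|\,d\mathrm P.\tag{6.10}$$
Expanding the squared norm also gives
$$\big\|K_t\sigma_z-e^{-t\rho(z)}k_t(\cdot,\Gamma(z))\big\|_{H_t}^2=\frac{1-e^{-2t\rho(z)}}N\le\frac1N.\tag{6.11}$$

*Step 2: The solution at $t=1$.* For $n\ne n'$ we have
$$k_1(x_{z,n},x_{z',n'})=e^{-\rho(z)-\rho(z')}k_1(\Gamma(z),\Gamma(z')).$$
Hence $K_1\mu(x_{z,n})=1+\mathcal O(1/N)$. Moreover $K_1\mu=p$ on $V$. With $f^*=K_1\mu$, (6.10) yields
$$\sup_V|f_1-p|\le CN^{-1/2}\le C\sqrt h\,\eta^3.\tag{6.12}$$

*Step 3: The solution at $t=1+h$.* Let $f^*:=\iota\big(p+(h/\delta)\zeta_2p\big)$, with $\iota$ from Lemma 6.2 (ii). Parts (i) and (iv) of that lemma, applied in the plane, give $\|\zeta_2p\|_{H_t(V)}\le C$. Part (iv) and (6.11) give $\|\iota p-K_t\mu\|_{H_t}\le C(h+N^{-1/2})$. Since $h/\delta=\sqrt h\,\eta$, we get $\|f^*-K_t\mu\|_{H_t}\le C\sqrt h\,\eta$. Furthermore,
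$$f^*(x_{z,n})=e^{-h\rho(z)}\big(1+h\ln g(z)\big)=1+\mathcal O(h\delta^2+h^2)=1+\mathcal O(h\eta^2).$$
It now follows from (6.10) that
$$\|f_t-f^*\|_{H_t}\le C\sqrt h\,\eta,\qquad\int|f_t-f^*|\,d\mathrm P\le Ch\eta^2 .$$
By (6.11), the mean of $f_t-f^*$ under $\sigma_z$ differs from $e^{-t\rho(z)}(f_t-f^*)(\Gamma(z))$ by at most $C\sqrt h\,\eta N^{-1/2}\le Ch\eta^2$. The distribution of $z$ under $\mathrm P$ has $U$-density at least $1/A$. Hence $\|(f_t-f^*)\circ\Gamma\|_{L_1(U)}\le Ch\eta^2$.

Put $w:=f_t|_V-p$. Since $(f^*-p)\circ\Gamma=hg\ln g+\mathcal O(h\delta^2)$, we conclude that
$$\|w\|_{H_t(V)}\le C\sqrt h\,\eta,\qquad\|w\circ\Gamma-hg\ln g\|_{L_1(U)}\le Ch\eta^2.\tag{6.13}$$

*Step 4: The two solutions differ.* Suppose that $|f_t-f_1|\le\sqrt h\,\eta^3$ on $V\cap\mathcal B_R$. By (6.12), $|w|\le C\sqrt h\,\eta^3$ on this set. By (6.13) and Lemma 6.2 (iii), $|\partial_2^2w|\le C\sqrt h\,\eta$. Taylor's formula between $(z,0)$ and $(z,\eta)$ then gives $|\partial_2w(z,0)|\le C\sqrt h\,\eta^2$ for $z\in J$. Therefore
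$$|w(\Gamma(z))-w(z,0)|\le C\delta\sqrt h\,\eta^2+C\delta^2\sqrt h\,\eta\le Ch\eta .$$
By (6.13), the function $v(z):=w(z,0)/h$ satisfies $\|g\ln g-v\|_{L_1(U)}\le C\eta$, and $\|v\|_{H_t(\mathbb R)}\le1/h$ for small $h$. But Lemma 6.2 (iii) and Lemma 6.4 with $\Lambda=1/h$ give $\|g\ln g-v\|_{L_1(U)}\ge\sqrt\eta$. For small $h$ this is a contradiction. Hence
$$\Omega(h)\ge\sup_{V\cap\mathcal B_R}|f_{1+h}-f_1|\ge\sqrt h\,\eta^3=h^{\frac12+\frac{6C_3}{\ln\ln(1/h)}}.$$
∎

**Proof of Theorem 3.1 (iii).** The upper bound follows from Theorem 2.4 (ii). The preceding example lies in $\mathbb R^{N+2}$. For large $d$, choose $h$ with $h^{-1}\eta^{-6}=d-2$. Then $h=d^{-1+o(1)}$, and the difference quotient is at least $h^{-1/2}\eta^3=d^{1/2-o(1)}$. ∎

### 6.4 Appendix D: Proofs for results in Section 4

**Proof of Corollary 4.1.** Let $q=\min\{n,d\}$. The $n$ inputs and any test point lie in an affine subspace of dimension at most $q$. Theorem 2.4 (ii), applied on this subspace, gives the upper bound.

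For the lower bound, let $h=a/q$ with a large constant $a\ge1$, and suppose first that $h\le T-1$. Since $dh\ge1$, Corollary 2.6 (ii) provides a distribution $\mathrm P$ with
$$\|f_{1+h}-f_1\|_\infty\ge\frac{c\sqrt h}\lambda\ge\frac3{\lambda\sqrt q},$$
provided that $a\ge9/c^2$. Let $\mathrm D$ be the empirical measure of $n$ independent draws from $\mathrm P$. By Lemma 6.1 and a second moment bound, $\mathbb E\|f_{\mathrm D,\lambda,k_t}-f_t\|_\infty\le1/(\lambda\sqrt n)$ for each $t$. So for some data set the solutions at $1$ and $1+h$ differ by at least $1/(\lambda\sqrt q)$. Their difference quotient is at least $\sqrt q/(a\lambda)$.

If $h>T-1$, then $q$ is bounded by a constant. In this case take $n$ copies of $(e_1,y)$ with $y>1/\lambda$, for which $f_t(0)=\tau e^{-t}/(2\lambda)$. ∎

**Proof of Corollary 4.2.** (i) There is an open interval in $I$ of length $h=(T-1)/(n+1)$ which contains none of the points. Apply Theorem 2.5 to the tent function on this interval with slopes $\pm\min\{\sqrt d,h^{-1/2}\}$.

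(ii) This is the upper bound in Corollary 2.6 (ii).

(iii) By Theorem 2.4 (i) and the Cauchy–Schwarz inequality, the curve $t\mapsto f_t$ is continuous and has length at most $\sqrt3\,TB$ in the supremum norm. Cut it into $n$ arcs of equal length and choose one point in each. ∎
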